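\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{framed}

\spnewtheorem{myclaim}{Claim}{\bfseries}{\itshape}
\newcommand{\assign}{\textsc{Assignment}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}\sloppy

\title{How Many Agents Guarantee a Globally Optimal Assignment?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the multi-layered \assign\ problem of Steindl and Zehavi, every agent ranks $m$ items in each of $\ell$ layers, and an assignment is {\em $\alpha$-globally optimal} if it is Pareto optimal in at least $\alpha$ layers. Such an assignment need not exist. We ask how many agents guarantee that it does when the preference lists are complete. We prove that more than $m(2^\alpha-1)^{m-1}$ agents always suffice, and that the assignment can then be found in polynomial time. For every fixed $\alpha=\ell\ge2$, this bound is tight up to a factor polynomial in $m$. Thus, for two layers the threshold is $3^m$ up to such a factor. For fixed $2\le\alpha<\ell$, the base $2^\alpha-1$ remains optimal when $\ell=\alpha+1$, and for no $\ell$ can it be lowered below $\max\{1.4,\,2^\alpha-\alpha^2\}$. In contrast, polynomially many agents suffice if $\ell$ is fixed and the lists of each agent disagree on a bounded number of pairs per item.
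\end{abstract}

\section{Introduction}
In the \assign\ problem, $n$ agents rank $m$ items, and each agent may receive at most one item. A basic requirement is {\em Pareto optimality}: it should be impossible to make one agent better off without harming another. When every agent has one preference list, this requirement can always be met by letting the agents pick items in turn \cite{AS98}.

Steindl and Zehavi \cite{SZ20} studied the situation where every agent has $\ell$ lists, one for each {\em layer}. A layer may represent a criterion, such as rent or location, or a possible state of the world. Following the treatment of stable marriage by Chen et al.~\cite{CNS18}, they called an assignment {\em $\alpha$-globally optimal} if it is Pareto optimal in at least $\alpha$ layers. Here the guarantee of existence is lost, and deciding existence is NP-complete already for two layers, as shown by Aziz et al.~\cite{AHR17}. The parameterized complexity of this decision problem was mapped in \cite{SZ20}, and verification problems for weaker notions were studied in \cite{SZ21}.

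We ask when the guarantee returns. Often there are more agents than items, as when many students apply for few rooms. A surplus of agents helps, because only the agents who receive items can trade. Suppose that the lists are complete. Among more than $(m-1)(m!)^\alpha$ agents, some $m$ have the same lists in the first $\alpha$ layers, and giving them the items is Pareto optimal in all of these layers. (The same grouping of identical agents underlies a kernel in \cite{SZ20}.) Hence, there is a largest number of agents $f(m,\alpha,\ell)$ for which an $\alpha$-globally optimal assignment can fail to exist. {\em How large is it?}

To our knowledge, this question has not been considered. Extremal problems on Pareto optimal assignments have been studied for a single layer, where they concern the items that can be allocated \cite{AKM16,GKM19}. The closest result we know is a lemma of Aharoni, Kotlar and Ziv \cite[Corollary~2.2]{AKZ18}: if a family of source--sink paths has more members than the network has inner vertices, then some source--sink path takes its edges from distinct members of the family. This covers one special case. If there are two layers and the second list of every agent reverses its first, then the agents are paths from $\emptyset$ to the set of all items in the lattice of subsets, and the lemma shows that $2^m-1$ agents suffice. One might expect opposite criteria to be the worst case. We show that they are not: for two layers, the correct base is $3$.

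\smallskip
\noindent\textbf{Contributions and Methods.}
For every fixed $\alpha\ge2$ and $\ell\in\{\alpha,\alpha+1\}$, we prove that
\[
\lim_{m\to\infty} f(m,\alpha,\ell)^{1/m}=2^\alpha-1 .
\]
For larger $\ell$ we do not determine the base exactly, but we confine it to an interval of length less than $\alpha^2$. Table~\ref{tab} lists the bounds.

\begin{table}[t]
\centering
\resizebox{\columnwidth}{!}{
\begin{tabular}{l|c|c}
Setting & \ Existence with more agents than\ \ & \ A counterexample with at least\\
\hline
$\ell=\alpha$ & $m(2^\alpha-1)^{m-1}$ [C.\ref{cor:upper}] & $(2^\alpha-1)^{m-\alpha-1}/m^{\alpha-1}$ [T.\ref{thm:lower}]\\
$\ell=\alpha+1$ & $m(2^\alpha-1)^{m-1}$ [C.\ref{cor:upper}] & $(2^\alpha-1)^{m-o(m)}$ [T.\ref{thm:spare}]\\
$\ell\ge\alpha+2$ & $m(2^\alpha-1)^{m-1}$ [C.\ref{cor:upper}] & $\max\{1.4,\,2^\alpha-\alpha^2\}^{m-o(m)}$ [T.\ref{thm:spare}]\\
$\ell=\alpha$, $k$ disputes per item\ \ & $m(4^\ell m)^{k\ell}$ [T.\ref{thm:near}] & --
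\end{tabular}}
\smallskip
\caption{Numbers of agents for complete lists. The last column assumes that $2\le\alpha\le\ell$ are fixed and that $m$ is sufficiently large.}
\label{tab}
\end{table}

\smallskip
\noindent\textbf{Existence.}
Our upper bounds come from a polynomial-time algorithm. It scans the agents and tries to turn the lists of each agent into a solution by splicing in pieces stored for earlier agents. Every failure fills a new entry of a table, so the size of the table bounds the number of failures. This accounting is in the spirit of the path lemma above and of sifting in permutation group algorithms \cite{Sims70}. The main point is that the table need not distinguish an item that is above a given item in all layers from one that is below it in all layers. This gives the base $2^\ell-1$ rather than $2^\ell$. A variant of the algorithm needs only polynomially many agents when $\ell$ is fixed and, for every agent, each item changes its order with boundedly many others across the layers. Both results extend to incomplete lists if every agent accepts the same items in all layers and every item is accepted by the stated number of agents.

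\smallskip
\noindent\textbf{Lower Bounds.}
In our constructions every agent encodes a different word, and global optimality forces the owners of two special items to encode the same word, which is impossible. For $\alpha=\ell$, a counting argument with $\ell-1$ auxiliary items suffices. For $\alpha<\ell$, all choices of $\alpha$ layers must be defeated at once. We use $o(m)$ auxiliary items to reduce this task to a coding problem.

\section{Preliminaries}
We write $[t]=\{1,\dots,t\}$. An {\em instance} consists of a set $A$ of $n$ agents, a set $I$ of $m\ge1$ items, and, for every $a\in A$ and every layer $j\in[\ell]$, a strict linear order on a subset of $I$. This order is the {\em list} of $a$ in layer $j$, and $a$ {\em accepts} the items that appear in it. The lists are {\em complete} if they all contain every item. More generally, the instance is {\em consistent} if each agent accepts the same items in all layers. We denote by $U_j(a,c)$ the set of items that $a$ prefers to $c$ in layer $j$. Lists are written from best to worst, and a set inside a list is ordered arbitrarily.

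\smallskip
\noindent\textbf{Pareto Optimality.}
An {\em assignment} gives each agent at most one item and each item to at most one agent, its {\em owner}. It is {\em legal} in layer $j$ if every owner accepts its item in that layer. Agents prefer any acceptable item to receiving nothing. A legal assignment is {\em Pareto optimal} in layer $j$ if no other legal assignment is at least as good for all agents and better for one. A {\em trading cycle} is a cyclic sequence of owners, each of whom prefers the item of the next to its own. A {\em self loop} consists of an unallocated item and an agent who prefers it to what it receives.

\begin{proposition}[Folklore; see \cite{AHR17,SZ20}]\label{prop:po}
A legal assignment is Pareto optimal in a layer if and only if it has neither a trading cycle nor a self loop in that layer.
\end{proposition}

We use this proposition in the following form.

\begin{lemma}\label{lem:order}
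An assignment that is legal in layer $j$ and allocates all items is Pareto optimal in layer $j$ if and only if there is a linear order $\prec_j$ on $I$ such that $d\prec_j c$ whenever the owner of $c$ prefers $d$ to $c$ in layer $j$. If the lists are complete and $n\ge m$, then every assignment that is Pareto optimal in some layer allocates all items.
\end{lemma}
\begin{proof}
If all items are allocated, there are no self loops. Trading cycles correspond to the cycles of the digraph with an arc from $d$ to $c$ whenever the owner of $c$ prefers $d$ to $c$, and $\prec_j$ is a topological order of this digraph. For the second statement, if an item is unallocated, then some agent receives nothing, and the two form a self loop.\qed
\end{proof}

\noindent\textbf{The Threshold.}
Recall that an assignment is $\alpha$-globally optimal if it is Pareto optimal in at least $\alpha$ of the $\ell$ layers.

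\begin{definition}
We denote by $f(m,\alpha,\ell)$ the largest $n$ such that some instance with $n$ agents, $m$ items and $\ell$ layers of complete lists has no $\alpha$-globally optimal assignment. If there is no such $n$, we set $f(m,\alpha,\ell)=0$.
\end{definition}

\noindent\textbf{Example.}
Let $I=\{b,b'\}$ and $n,\ell\ge2$. Let $L(a)$ be the set of layers in which $a$ prefers $b'$ to $b$. Giving $b$ to $a$ and $b'$ to $a'$ creates a trading cycle exactly in the layers of $L(a)\setminus L(a')$. So there is no $\ell$-globally optimal assignment if and only if the sets $L(a)$ are distinct and form an antichain. By Sperner's theorem, $f(2,\ell,\ell)=\binom{\ell}{\lfloor\ell/2\rfloor}$.

\section{Existence of Globally Optimal Assignments}
By Lemma~\ref{lem:order}, it suffices to find an order of the items for each layer, together with distinct owners that agree with these orders. We first define the objects from which the orders are built.

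\begin{definition}
A {\em schedule} is a tuple $\sigma=(\sigma_1,\dots,\sigma_\ell)$ of linear orders on a common set $I(\sigma)\subseteq I$. For $c\in I(\sigma)$, let $\pred_j^\sigma(c)$ be the set of items that precede $c$ in $\sigma_j$. An agent $a$ {\em supports} $c$ in $\sigma$ if $a$ accepts $c$ and $U_j(a,c)\subseteq\pred_j^\sigma(c)$ for all $j\in[\ell]$.
\end{definition}

\begin{definition}
A {\em cut} of $\sigma$ is a tuple $T=(T_1,\dots,T_\ell)$, where $T_j$ is the set of items in a prefix of $\sigma_j$. Its {\em core} is $\core(T)=\bigcap_j T_j$, and its {\em boundary} is $\partial T=(T_1\setminus\core(T),\dots,T_\ell\setminus\core(T))$.
\end{definition}

Let $T$ and $T'$ be cuts of schedules $\sigma$ and $\tau$, respectively, such that $\partial T=\partial T'$. Put $F=\core(T')\setminus\core(T)$. The set $F$ is disjoint from every $T_j$, since an item of $F\cap T_j$ would lie in $T_j\setminus\core(T)=T'_j\setminus\core(T')$. The {\em splice} of $(\tau,T')$ into $(\sigma,T)$ is the schedule $\sigma'$ on $I(\sigma)\cup F$ in which $\sigma'_j$ is defined as follows.
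\begin{framed}
\noindent First come the items of $T_j$, ordered by $\sigma_j$. Next come the items of $F$, ordered by $\tau_j$. Last come the remaining items of $I(\sigma)$, ordered by $\sigma_j$.
\end{framed}

\begin{lemma}\label{lem:splice}
With the notation above, the following hold for every $j\in[\ell]$.
\begin{enumerate}
\item $T'_j\subseteq T_j\cup F$.
\item $\pred_j^\tau(c)\subseteq\pred_j^{\sigma'}(c)$ for every $c\in F$.
\item $\pred_j^\sigma(c)\subseteq\pred_j^{\sigma'}(c)$ for every $c\in I(\sigma)\setminus F$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $T'_j=\core(T')\cup(T_j\setminus\core(T))\subseteq T_j\cup F$. If $c\in F$, then $\pred_j^\tau(c)\subseteq T'_j\subseteq T_j\cup F$. The second statement follows, because $T_j$ precedes $F$ in $\sigma'_j$ and $F$ is ordered by $\tau_j$. For the third, if $c\in T_j$, then its predecessors do not change. Otherwise, $c$ follows all of $F$ in $\sigma'_j$ and keeps its order relative to the items outside $F$.\qed
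\end{proof}

\begin{theorem}\label{thm:upper}
Consider a consistent instance in which every item is accepted by more than $m(2^\ell-1)^{m-1}$ agents. Then an $\ell$-globally optimal assignment exists, and it can be found in polynomial time.
\end{theorem}
\begin{proof}
Algorithm~1 permanently {\em reserves} some agents, each for one item. An item $c$ is {\em covered} in a schedule $\sigma$ if some agent reserved for $c$ supports $c$ in $\sigma$. Since reservations are never cancelled, an item that is covered in a given schedule remains covered in it.

\begin{framed}
\noindent\textbf{Algorithm 1.} Start with an empty table and no reservations. Process the agents one at a time. To process an agent $a$:
\begin{enumerate}
\item Let $\sigma$ be the schedule formed by the $\ell$ lists of $a$.
\item If all items of $I(\sigma)$ are covered in $\sigma$, declare $a$ {\em successful}, set $\sigma^a=\sigma$, and move to the next agent.
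\item Let $b$ be the first uncovered item of $\sigma_1$. Let $T=(\pred_1^\sigma(b),\dots,\pred_\ell^\sigma(b))$, and define the {\em key} $K=(b,\partial T)$.
\item If the table has no entry for $K$, store $(\sigma,T)$ under $K$, reserve $a$ for $b$, and move to the next agent.
\item Otherwise, let $(\tau,T')$ be the entry for $K$. Replace $\sigma$ by the splice of $(\tau,T')$ into $(\sigma,T)$, and return to Step 2.
\end{enumerate}
\end{framed}

\begin{myclaim}\label{cl:inv}
While $a$ is processed, $I(\sigma)$ contains all items that $a$ accepts, and every item of $I(\sigma)$ is covered in $\sigma$ or supported by $a$ in $\sigma$. In Step 5, all items of $F\cup\{b\}$ become covered, and covered items remain covered.
\end{myclaim}
\begin{proof}
We use induction on the run of the algorithm. After Step 1, the agent $a$ supports every item of $I(\sigma)$. Consider Step 5, let $\sigma'$ be the splice, and let $a'$ be the agent that stored $(\tau,T')$.

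At the time of storing, $b$ was the first uncovered item of $\tau_1$. Hence, all items of $F\subseteq T'_1$ are covered in $\tau$. By Lemma~\ref{lem:splice}(2), they are covered in $\sigma'$. By Lemma~\ref{lem:splice}(3), every agent that supports an item of $I(\sigma)\setminus F$ in $\sigma$ also supports it in $\sigma'$.

It remains to show that $b$ is covered in $\sigma'$. The agent $a'$ is reserved for $b$, and by induction it supports $b$ in $\tau$. So it accepts $b$, and $U_j(a',b)\subseteq T'_j\subseteq T_j\cup F$ for all $j$. The item $b$ lies neither in $T_j$ nor in $F\subseteq T'_1$, and therefore it follows all of $T_j\cup F$ in $\sigma'_j$. Thus, $a'$ supports $b$ in $\sigma'$.\qed
\end{proof}

By Claim~\ref{cl:inv}, every splice decreases the number of uncovered items in $I(\sigma)$. So there are at most $m$ splices per agent. The table has at most $n$ entries, and hence the running time is polynomial.

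\begin{myclaim}\label{cl:keys}
At most $m(2^\ell-1)^{m-1}$ agents are not successful.
\end{myclaim}
\begin{proof}
Each such agent stores an entry under a new key $(b,\partial T)$. The item $b$ lies in no component of $\partial T$. For each of the other $m-1$ items, the components that contain it form a proper subset of $[\ell]$, and these subsets determine $\partial T$.\qed
\end{proof}

Let $I=\{c_1,\dots,c_m\}$. By Claim~\ref{cl:keys}, every $c_i$ is accepted by a successful agent $a_i$, and so $c_i\in I(\sigma^{a_i})$. For each $j$, concatenate $\sigma^{a_1}_j,\dots,\sigma^{a_m}_j$ and keep only the first occurrence of each item. This gives a schedule $\sigma^*$ on $I$. If $\sigma^{a_i}$ is the first of these schedules that contains an item $c$, then $\pred_j^{\sigma^{a_i}}(c)\subseteq\pred_j^{\sigma^*}(c)$ for all $j$. Hence, every item is covered in $\sigma^*$.

Give each item to an agent that is reserved for it and supports it in $\sigma^*$. These agents are distinct, since no agent is reserved for two items. The assignment is legal in every layer, and by Lemma~\ref{lem:order}, applied with the orders $\sigma^*_j$, it is Pareto optimal in every layer.\qed
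\end{proof}

Consistency cannot be dropped. Suppose that half of the agents accept only $b$ in the first layer and only $b'$ in the second, and that the other half do the opposite. Then only the empty assignment is legal in both layers, and it has self loops.

Applying Theorem~\ref{thm:upper} to the first $\alpha$ layers gives the following.

\begin{corollary}\label{cor:upper}
For all $1\le\alpha\le\ell$, we have $f(m,\alpha,\ell)\le m(2^\alpha-1)^{m-1}$. For complete lists and more agents than this bound, an $\alpha$-globally optimal assignment can be found in polynomial time.
\end{corollary}

We next show that far fewer agents are needed when the layers nearly agree. An agent {\em disputes} a pair of items $\{c,d\}$ if it prefers $c$ to $d$ in one layer and $d$ to $c$ in another. Note that the next theorem requires no agreement between different agents.

\begin{theorem}\label{thm:near}
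Consider a consistent instance in which, for every agent $a$ and item $c$, the agent $a$ disputes at most $k$ pairs that contain $c$. If every item is accepted by more than $m(4^\ell m)^{k\ell}$ agents, then an $\ell$-globally optimal assignment exists, and it can be found in polynomial time.
\end{theorem}
\begin{proof}
We change only Step 3 of Algorithm~1. Let $u_j$ be the first uncovered item of $\sigma_j$, let $T_j=\pred_j^\sigma(u_j)$, and let $b=u_1$. The key is now
\[
K=\bigl(b,\ \partial T,\ U_1(a,b)\setminus\core(T),\ \dots,\ U_\ell(a,b)\setminus\core(T)\bigr).
\]

Claim~\ref{cl:inv} remains true, and only the last paragraph of its proof changes. As before, $a'$ is reserved for $b$ and accepts it, and $b\notin F$. Since $b$ is uncovered in $\sigma$, it lies in no $T_j$. Thus, it follows $\core(T')\subseteq T_j\cup F$ in $\sigma'_j$. The keys are equal, so every item of $U_j(a',b)\setminus\core(T')$ belongs to $U_j(a,b)$. Since $a$ supports $b$ in $\sigma$, Lemma~\ref{lem:splice}(3) shows that these items also precede $b$ in $\sigma'_j$. Hence, $a'$ supports $b$ in $\sigma'$.

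We now count the keys. After a splice, $T_j\cup F$ is a prefix of $\sigma'_j$ that consists of covered items. So the cuts only grow while $a$ is processed, and every item moved or inserted by a splice lies in the core of all later cuts. Consequently, the items of $I(\sigma)\setminus\core(T)$, which include $u_1,\dots,u_\ell$, are accepted by $a$ and appear in each $\sigma_j$ in the same order as in the $j$-th list of $a$.

Let $Z$ be the set of items $c$ such that $a$ disputes $\{c,u_j\}$ for some $j$. Then $|Z|\le k\ell$. We claim that all $2\ell$ sets in the key are subsets of $Z$.
\begin{itemize}
\item Let $c\in T_j\setminus\core(T)$, and choose $j'$ with $c\notin T_{j'}$. Since $c$ is covered and $u_{j'}$ is not, $c$ precedes $u_{j'}$ in $\sigma_j$ and follows it in $\sigma_{j'}$. So $c\in Z$.
\item Let $c\in U_j(a,b)\setminus\core(T)$. If $c\in T_1$, the previous case applies. Otherwise, $a$ prefers $b$ to $c$ in layer $1$ and $c$ to $b$ in layer $j$. So $c\in Z$.
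\end{itemize}
A key is therefore specified by $b$, a set of $\min\{k\ell,m\}$ items, and $2\ell$ subsets of this set. There are at most $m\cdot m^{k\ell}\cdot2^{2\ell\cdot k\ell}=m(4^\ell m)^{k\ell}$ keys, and this bounds the number of unsuccessful agents. The assignment is obtained as in the proof of Theorem~\ref{thm:upper}.\qed
\end{proof}

\section{A Matching Lower Bound}
We now prove that the base in Corollary~\ref{cor:upper} is optimal when $\alpha=\ell$. In this section and the next, a {\em word} of length $t$ is a tuple $w=(w_1,\dots,w_t)$ of subsets of $[\ell]$. Intuitively, $w_h$ is the set of layers in which an agent ranks the $h$-th item above two special items $b$ and $b'$.

\begin{theorem}\label{thm:lower}
For every fixed $\ell\ge2$ and all sufficiently large $m$,
\[
f(m,\ell,\ell)\ \ge\ \frac{(2^\ell-1)^{m-\ell-1}}{m^{\ell-1}} .
\]
\end{theorem}
\begin{proof}
Let $t=m-\ell-1$, and consider the $(2^\ell-1)^t$ words of length $t$ whose entries are all non-empty. For $r\in[\ell-1]$, let $n_r(w)$ be the number of indices $h$ with $|w_h|\le r$. Observe that
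\begin{equation}\label{eq:size}
\sum_{h=1}^t|w_h|=\ell t-\sum_{r=1}^{\ell-1}n_r(w).
\end{equation}
Each $n_r$ takes at most $t+1\le m$ values. So there is a set $W$ of at least $(2^\ell-1)^t/m^{\ell-1}$ such words on which every $n_r$ is constant. For sufficiently large $m$, we have $|W|\ge m$.

We create the items $c_1,\dots,c_t$, $s_1,\dots,s_{\ell-1}$, $b$ and $b'$, and one agent $a_w$ for every $w\in W$. Let $C_{j,r}(w)=\{c_h\mid j\in w_h,\ |w_h|=r\}$. The list of $a_w$ in layer $j$ is as follows.
\begin{framed}
\noindent $C_{j,1}(w)>s_1>C_{j,2}(w)>\dots>s_{\ell-1}>C_{j,\ell}(w)>b>b'>\{c_h\mid j\notin w_h\}$
\end{framed}

Suppose that there is an $\ell$-globally optimal assignment. By Lemma~\ref{lem:order}, it allocates all items. Define a word $x$ by letting $x_h$ be the $h$-th entry of the word of the owner of $c_h$.

\begin{myclaim}\label{cl:small}
For every $w\in W$, we have $\sum_h|x_h|\le\sum_h|w_h|$.
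\end{myclaim}
\begin{proof}
Fix $r\in[\ell-1]$, and let $a_v$ be the owner of $s_r$. Suppose that $|v_h|\le r$, and choose $j\in v_h$. Then $a_v$ prefers $c_h$ to $s_r$ in layer $j$. Since there is no trading cycle, the owner of $c_h$ also prefers $c_h$ to $s_r$ in layer $j$, and this implies that $|x_h|\le r$. Hence, $n_r(x)\ge n_r(v)=n_r(w)$. The claim follows from~\eqref{eq:size}.\qed
\end{proof}

Let $a_w$ be the owner of $b$. If $j\in w_h$, then $a_w$ prefers $c_h$ to $b$ in layer $j$. The owner of $c_h$ must then prefer $c_h$ to $b$ in layer $j$ as well, which means that $j\in x_h$. Thus, $w_h\subseteq x_h$ for all $h$, and Claim~\ref{cl:small} gives $w=x$. The same argument applies to the owner of $b'$. So $b$ and $b'$ have the same owner, a contradiction.\qed
\end{proof}

Together with Corollary~\ref{cor:upper}, this yields the following.

\begin{corollary}
For every fixed $\ell\ge2$, we have $f(m,\ell,\ell)=(2^\ell-1)^{m\pm\OO(\log m)}$.
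\end{corollary}

\section{Lower Bounds with Spare Layers}
When $\alpha<\ell$, an assignment may give up some layers, and the counting argument above no longer applies. We first give a construction that works for all sets of $\alpha$ layers simultaneously. It is based on the following kind of code, which belongs to the circle of Sperner capacity problems studied by Gargano, K\"orner and Vaccaro \cite{GKV94}.

\begin{definition}
A set $Y$ of words of length $t$ is {\em $\alpha$-separating} if, for every ordered pair of distinct words $y,z\in Y$ and every $J\subseteq[\ell]$ of size $\alpha$, there is an index $h$ such that $y_h\cap J\ne\emptyset$ and $z_h\cap J\not\subseteq y_h$.
\end{definition}

\begin{lemma}\label{lem:code}
Let $2\le\alpha\le\ell$, and let $Y$ be an $\alpha$-separating set of $R$ words of length $t$. If $R(t+\ell+1)+2\le m\le R!$, then $f(m,\alpha,\ell)\ge R!$.
\end{lemma}
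\begin{proof}
Write $Y=\{y^u\mid u\in\mathbb{Z}_R\}$. We create an agent $a_\pi$ for every bijection $\pi:[R]\to\mathbb{Z}_R$. For $i\in[R]$, let
\[
S_i(\pi)=\{\pi(1),\dots,\pi(i)\}\qquad\text{and}\qquad y(\pi,i)=y^{\pi(1)+\dots+\pi(i)} .
\]
The word $y(\pi,i)$ depends only on the set $S_i(\pi)$. Moreover, the words $y(\pi,1),\dots,y(\pi,R)$ determine all partial sums, and hence determine $\pi$.

We create items $c_{i,h}$ for $i\in[R]$ and $h\in[t]$, {\em guards} $g_i$ for $i\in[R]$, {\em selectors} $s^j_u$ for $j\in[\ell]$ and $u\in\mathbb{Z}_R$, two items $b,b'$, and enough dummy items to make $m$ in total. We call $s^j_u$ a {\em $j$-selector}. Intuitively, the selectors will force the owners of the items $c_{i,h}$ to agree with the owner of $g_i$ on the $i$-th word. The list of $a_\pi$ in layer $j$ is as follows.
\begin{framed}
\begin{itemize}
\item It starts with $B_1>B_2>\dots>B_R>b>b'$, where $B_i$ stands for
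\[
s^j_{\pi(i)}>\{c_{i,h}\mid j\in y(\pi,i)_h\}>g_i .
\]
\item It ends with all other items, in any order in which $s^{j'}_{\pi(R)}>\dots>s^{j'}_{\pi(1)}$ holds for every $j'\ne j$.
\end{itemize}
\end{framed}

Suppose that an assignment is Pareto optimal in a set $J$ of $\alpha$ layers. Since $R!\ge m$, it allocates all items. For $j\in J$, let $\prec_j$ be the order given by Lemma~\ref{lem:order}.

\begin{myclaim}\label{cl:sel}
For $j\in J$ and $i\in[R]$, at most $i$ of the $j$-selectors precede $g_i$ in $\prec_j$.
\end{myclaim}
\begin{proof}
Choose $j'\in J\setminus\{j\}$. For a $j$-selector $s$, let $r(s)$ and $r'(s)$ be the numbers of $j$-selectors that precede $s$ in $\prec_j$ and in $\prec_{j'}$, respectively. If $a_\pi$ owns $s$ and $s=s^j_{\pi(q)}$, then the lists of $a_\pi$ give $r(s)\ge q-1$ and $r'(s)\ge R-q$. So $r(s)+r'(s)\ge R-1$ for every $s$. The sum of $r(s)+r'(s)$ over all $j$-selectors is exactly $R(R-1)$, and hence all these inequalities are equalities. In particular, if $r(s)\ge i$, then $q>i$. In this case, the owner of $s$ prefers $g_i$ to $s$ in layer $j$, and so $g_i\prec_j s$. Thus, only the $i$ selectors with $r(s)<i$ can precede $g_i$.\qed
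\end{proof}

Let $a_{\pi_i}$ be the owner of $g_i$.

\begin{myclaim}\label{cl:read}
If $y(\pi_i,i)_h\cap J\ne\emptyset$ and $a_\rho$ owns $c_{i,h}$, then $y(\rho,i)=y(\pi_i,i)$.
\end{myclaim}
\begin{proof}
Choose $j\in y(\pi_i,i)_h\cap J$. The $j$-th list of $a_{\pi_i}$ shows that $c_{i,h}\prec_j g_i$, and that $s^j_u\prec_j g_i$ for all $u\in S_i(\pi_i)$. In the $j$-th list of $a_\rho$, the item $c_{i,h}$ is either in $B_i$ or below $b'$. In both cases, $s^j_u\prec_j c_{i,h}\prec_j g_i$ for all $u\in S_i(\rho)$. By Claim~\ref{cl:sel}, $S_i(\rho)=S_i(\pi_i)$.\qed
\end{proof}

Let $a_\pi$ be the owner of $b$, and fix $i\in[R]$. Put $y=y(\pi_i,i)$ and $z=y(\pi,i)$, and suppose that $y\ne z$. Since $Y$ is $\alpha$-separating, there are an index $h$ with $y_h\cap J\ne\emptyset$ and a layer $j\in(z_h\cap J)\setminus y_h$. In layer $j$, the agent $a_\pi$ prefers $c_{i,h}$ to $b$. By Claim~\ref{cl:read}, the $i$-th word of the owner of $c_{i,h}$ is $y$, and so this owner prefers $b$ to $c_{i,h}$ in layer $j$. This is a trading cycle.

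We conclude that $y(\pi,i)=y(\pi_i,i)$ for all $i\in[R]$. The same argument applies to the owner of $b'$. As these words determine the agent, $b$ and $b'$ have the same owner, a contradiction.\qed
\end{proof}

Next, we show that the auxiliary items do not affect the base of the exponent.

\begin{lemma}\label{lem:rate}
Fix $2\le\alpha\le\ell$, a real $\beta>1$ and an integer $d\ge1$. Suppose that for all sufficiently large multiples $t$ of $d$ there is an $\alpha$-separating set $Y_t$ of at least $\beta^t/t^{\OO(1)}$ words of length $t$. Then $f(m,\alpha,\ell)\ge\beta^{m-o(m)}$.
\end{lemma}
\begin{proof}
Given a large $m$, choose a multiple $t=\log_\beta m+\OO(\log\log m)$ of $d$ such that $|Y_t|\ge m$. Let $R=\lfloor(m-2)/(t+\ell+1)\rfloor$. Then $R\le m$ and $R\ge(1-o(1))\,m/\log_\beta m$. Therefore,
\[
\ln R!\ \ge\ R(\ln R-1)\ \ge\ (1-o(1))\,m\ln\beta .
\]
In particular, $R!\ge m$. Any $R$ words of $Y_t$ form an $\alpha$-separating set, so Lemma~\ref{lem:code} applies.\qed
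\end{proof}

It remains to construct the codes. A word is {\em balanced} over an alphabet of size $q$ if each letter occurs in it equally often. If $q$ divides $t$, then there are at least $q^t/(t+1)^q$ balanced words of length $t$, because their number is the largest of at most $(t+1)^q$ multinomial coefficients whose sum is $q^t$.

\begin{theorem}\label{thm:spare}
Fix $2\le\alpha\le\ell$, and let $m\to\infty$.
\begin{enumerate}
\item If $\ell=\alpha+1$, then $f(m,\alpha,\ell)\ge(2^\alpha-1)^{m-o(m)}$.
\item For every $\ell$, we have $f(m,\alpha,\ell)\ge\beta_\alpha^{\,m-o(m)}$, where
\[
\beta_\alpha=2^\alpha\bigl(e(2^{\alpha-1}+1)\bigr)^{-\alpha/2^\alpha}\ \ge\ \max\{1.4,\ 2^\alpha-\alpha^2\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Take as the alphabet the $2^\alpha-1$ non-empty subsets of $[\alpha+1]$ of even size, and let $Y_t$ consist of all balanced words of length $t$. Let $J\subseteq[\ell]$ have size $\alpha$. The map $L\mapsto L\cap J$ is a bijection from the alphabet to the non-empty subsets of $J$, since parity determines the one omitted layer. In particular, $y_h\cap J\neq\emptyset$ for all $y\in Y_t$ and all $h$. Suppose that $y,z\in Y_t$ satisfy $z_h\cap J\subseteq y_h$ for all $h$. Both words are balanced, so $\sum_h|z_h\cap J|=\sum_h|y_h\cap J|$. Hence, $z_h\cap J=y_h\cap J$ for all $h$, and so $z=y$. Thus, $Y_t$ is $\alpha$-separating, and Lemma~\ref{lem:rate} applies with $\beta=d=2^\alpha-1$.

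\smallskip
(2) We use a greedy argument of Gilbert--Varshamov type. Let $t$ be a multiple of $2^\ell$, and let $X$ be the set of balanced words of length $t$ over all subsets of $[\ell]$. Then $|X|\ge2^{\ell t}/(t+1)^{2^\ell}$. For distinct $y,z\in X$, draw an arc from $y$ to $z$ if the ordered pair $(y,z)$ violates the separation condition for some $J$.

Fix $y$ and $J$, and let $\delta=\alpha t/2^\alpha$. Define $\hat y_h=y_h\cap J$ if this set is non-empty, and $\hat y_h=J$ otherwise. Since $y$ is balanced, the second case occurs $t/2^\alpha$ times, and $\sum_h|\hat y_h|=\alpha t/2+\delta$. If $(y,z)$ violates the condition for $J$, then $z_h\cap J\subseteq\hat y_h$ for all $h$. Moreover, $\sum_h|z_h\cap J|=\alpha t/2$. So the sequence $(z_h\cap J)_h$ can be chosen in at most
\[
\binom{\alpha t/2+\delta}{\delta}\le\bigl(e(2^{\alpha-1}+1)\bigr)^{\delta}
\]
ways, and the sequence $(z_h\setminus J)_h$ in at most $2^{(\ell-\alpha)t}$ ways. All out-degrees are therefore at most
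\[
\Delta=\binom{\ell}{\alpha}\,2^{(\ell-\alpha)t}\bigl(e(2^{\alpha-1}+1)\bigr)^{\delta}.
\]
Every non-empty subgraph then has a vertex with at most $2\Delta$ neighbors. By repeatedly choosing such a vertex and deleting it with its neighbors, we obtain an independent set of size at least $|X|/(2\Delta+1)\ge\beta_\alpha^t/t^{\OO(1)}$. This set is $\alpha$-separating.

Finally, direct calculation gives $\beta_2>1.4$, $\beta_3>3$ and $\beta_4>7$. For $\alpha\ge5$, the inequality $e^{-x}\ge1-x$ gives
\[
\beta_\alpha\ \ge\ 2^\alpha-\alpha\bigl(1+\ln(2^{\alpha-1}+1)\bigr)\ \ge\ 2^\alpha-\alpha^2\ \ge\ 7 .
\]
This proves the stated estimate for all $\alpha\geq2$, and Lemma~\ref{lem:rate} applies with $\beta=\beta_\alpha$ and $d=2^\ell$.\qed
\end{proof}

\section{Conclusion and Future Research}
With complete lists, a large enough population restores the guarantee of existence that is lost in passing from one layer to several. For fixed $\alpha\ge2$, the required population is $(2^\alpha-1)^{m\pm o(m)}$ when all layers, or all but one, must be satisfied. Any fixed number of further spare layers lowers the base by less than $\alpha^2$. On the other hand, for fixed $\ell$ the requirement becomes polynomial when each agent disputes boundedly many pairs per item. Three questions remain open:
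\begin{enumerate}
\item Is the base strictly smaller than $2^\alpha-1$ for some $\ell\ge\alpha+2$? The first undecided case is $\alpha=2$ and $\ell=4$.
\item What is the polynomial factor in $f(m,\ell,\ell)$? For two layers, our bounds place $f(m,2,2)$ between $\Omega(3^m/m)$ and $\OO(m3^m)$.
\item Can the bound in Theorem~\ref{thm:near} be improved to $g(k,\ell)\cdot m^{\OO(1)}$ for some function $g$?
\end{enumerate}
It would also be interesting to find the corresponding thresholds for the weaker notions of optimality defined in \cite{SZ21}.

\end{document}
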